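# Testing Zero Spectral Coherence under Arbitrarily Strong Periodicities: Finite-Sample Level, and Near-Minimax Power for Gaussian ARMA Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for segmenting a multivariate time series group its components by testing for zero coherence. They are recommended when strong periodicities or moving average roots make pre-whitening hard, yet the usual smoothed periodogram test is not uniformly valid in that setting. We construct a test that holds its level in finite samples whenever the two series are independent and one of them is strictly stationary.

We study its power for jointly Gaussian series of length $T$ with a coherency of smoothness $s$ and ARMA$(d,d)$ marginal spectra, whose roots may be arbitrarily close to the unit circle. Without knowing $d$ or $s$, the test detects a coherency whose maximal modulus is of order
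$$(\log T/T)^{s/(2s+1)}+(d\log T/T)^s .$$
No test can improve on the order $(\log T/T)^{s/(2s+1)}+(d/T)^s$, even if it knows both marginal spectra. Thus up to $(T/\log T)^{2s/(2s+1)}$ unknown roots cost nothing in rate, and this number is sharp up to a factor $\log T$. If $s>1/4$ and $d\le T^\gamma$ with $\gamma<(4s-1)/(4s+1)$, the same test attains the minimax rate for integrated coherence up to a power of $\log\log T$.

## 1 Introduction

Many multivariate time series become manageable once their components are arranged in groups that are unrelated at all lags. Chang, Guo and Yao (2018) look for such a segmentation by a linear transformation followed by pairwise tests of cross-correlation, applied to pre-whitened components. Sundararajan (2020) replaces these tests by tests of zero spectral coherence. His main reason is that strong periodicities and strong moving average components are difficult to remove by autoregressive fitting, whereas the population coherence is unchanged by filtering either series. This raises a basic question. Can coherence be detected from a finite record as well as if both series were white, however extreme their spectra are?

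The classical tests do not answer it. Haugh (1976) and Hong (1996) use residuals from fitted models. Eichler (2008), whose limit theorem is used by Sundararajan (2020), works with smoothed periodograms, and Shao (2009) allows long memory. These theories hold the process fixed as the record grows. High-dimensional inference on cross-spectra, as in Krampe and Paparoditis (2022) and Chang et al. (2023), relies on uniform weak dependence conditions. For spectral estimation, Dahlhaus (1990) treats peaks that sharpen with the sample size by means of data tapers. When the strength of a peak is unrestricted, leakage becomes decisive. In Section 3 we show that the smoothed periodogram test has size one over pairs of independent AR(2) series.

A different line of work obtains finite-sample validity by shifting one series in time (Harris, 2020; Yuan and Shou, 2024). Yao, Zhou and Zhang (2026) characterize, in terms of shared eigenfrequencies, when a valid test of independence can be consistent. They also obtain minimax rates for fixed-block alternatives in uniformly mixing classes. Such classes exclude roots that approach the unit circle. To our knowledge, no test has been shown to have optimal power uniformly over the strength of the periodicities.

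We propose a test with the following properties.

a) It has level $\alpha$ in finite samples for any two independent series of which one is strictly stationary.

b) For Gaussian series with ARMA$(d,d)$ marginal spectra and a smooth coherency, its power guarantee does not depend on the location of the roots. The order $d$ is unknown and may grow polynomially with $T$.

c) It attains the white noise minimax rate for the maximal coherence until $d$ is within a factor $\log T$ of the order at which that rate becomes unattainable for every test.

The test combines two devices. The first is a normalized form of the amplitude estimate based on the filter of Capon (1969); see also Li and Stoica (1996) and, for coherence, Benesty, Chen and Huang (2005). Our main technical result, Lemma A.2, is a deterministic inequality for this transform: a rational filter of order $d$ changes it by a phase factor and by an error of energy $O(d\log T/T)$, wherever the roots lie. The second device is a randomly hidden time offset. It adapts the serial test of Besag and Clifford (1989) to the shift tests above. The scan over frequency bands and the white noise lower bounds follow standard ideas in nonparametric testing (Spokoiny, 1996; Dümbgen and Spokoiny, 2001; Ingster and Suslina, 2003).

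Section 2 describes the test and states its properties. Section 3 gives two examples, and Section 4 concludes. All theorems are proved in the Appendix.

## 2 Methodology

Let $(X_t,Y_t)$, $t=1,\dots,T$, be two real component series, with $T\ge12$. Integrals over frequencies are taken with respect to $d\omega/2\pi$ on $(-\pi,\pi]$, and $\|\cdot\|_\nu$ denotes the corresponding $L^\nu$ norm. Spectra are normalized so that unit variance white noise has density one. For a stationary pair with $\operatorname{cov}(X_{t+k},Y_t)=\int e^{ik\omega}f_{XY}$, the coherency is
$$\rho=f_{XY}/\sqrt{f_Xf_Y},$$
and $|\rho|^2$ is the spectral coherence. For jointly Gaussian series, $\rho=0$ is equivalent to independence. We write $B$ for the backshift operator.

We first define the frequency components used by the test. Fix constants $L\ge2$ and $0<c_0\le1/2$, and put
$$N=\lfloor T/3\rfloor,\qquad q=\max\{1,\lfloor c_0N/\log N\rfloor\},\qquad n=N-q+1 .$$
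For $x\in\mathbb R^N$, let $H_x$ be the $n\times q$ matrix with entries $x_{t-l}$, where $q\le t\le N$ and $0\le l<q$. Identifying a polynomial $P$ of degree less than $q$ with its coefficient vector, we have $H_xP=(P(B)x_t)_{t=q}^N$. Define the unit vectors
$$e_q=q^{-1/2}(e^{il\omega})_{l=0}^{q-1},\qquad e_n=n^{-1/2}(e^{it\omega})_{t=q}^{N},$$
and set
$$y_x(\omega)=H_x(H_x'H_x)^{-1}e_q,\qquad A_x(\omega)=\sqrt{\frac nq}\;\frac{e_n^*y_x(\omega)}{\|y_x(\omega)\|},\qquad F_x=\chi(A_x), \tag{1}$$
where $\chi(z)=z\min(1,L/|z|)$. If $H_x$ does not have full column rank, set $F_x=0$.

Up to a positive factor, $y_x(\omega)$ is the output of the filter of least output energy among those that pass frequency $\omega$ unchanged. Thus $F_x(\omega)$ is the normalized and clipped Fourier coefficient of that output. No model order is selected.

### 2.1 Pairwise testing with a hidden offset

The test shifts one series by a random amount and asks whether the data reveal the shift.

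> **Algorithm 1: Testing for zero coherence at level $\alpha$.**
>
> 1. Put $K=\lfloor N/4\rfloor$. Draw $\tau$ uniformly from $\{0,\dots,K-1\}$, independently of the data.
> 2. Split $(X_1,\dots,X_{2N})$ into halves $X^{(1)},X^{(2)}$, and split $(Y_{\tau+1},\dots,Y_{\tau+2N})$ into halves $Y^{(1)},Y^{(2)}$. Compute $\Psi_j=F_{X^{(j)}}\overline{F_{Y^{(j)}}}$ for $j=1,2$.
> 3. Put $\ell=\lfloor\log_2N\rfloor$. For each $m\in\{2,4,\dots,2^\ell\}$, partition the frequencies into $m$ equal arcs $I$. For $0\le k<K$ compute
> $$Z_{j,I}(k)=\sqrt{Nm}\int_I\Psi_j(\omega)e^{ik\omega},$$
> $$S_m(k)=\max_I|Z_{1,I}(k)|,\qquad Q_m(k)=\operatorname{Re}\sum_IZ_{1,I}(k)\overline{Z_{2,I}(k)} .$$
> 4. For each of these $2\ell$ statistics $S$, let $\operatorname{rk}(S)=K^{-1}\#\{k:S(k)\ge S(\tau)\}$.
> 5. Put $\widehat p=\min\{1,\,2\ell\min_S\operatorname{rk}(S)\}$, and reject if $\widehat p\le\alpha$.

To group the components of a $p$-variate series, apply the test to every pair at level $\alpha/\binom p2$. Join two components when the test rejects, and call the resulting edge set $\widehat E$. The estimated subseries are the connected components of this graph.

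### 2.2 Theoretical properties

The level requires no assumption on spectra, moments or mixing.

**Theorem 2.1.** *Suppose that $(X_t)$ and $(Y_t)$ are independent and that $(Y_t)$ is strictly stationary. Then $\mathbb P(\widehat p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ and all $T\ge12$.*

For power we make two assumptions.

**Assumption 1.** The pair $(X_t,Y_t)$ is a zero mean stationary Gaussian process. Each of $f_X$ and $f_Y$ has the form $|b(e^{-i\omega})/a(e^{-i\omega})|^2$, where $a$ and $b$ are nonzero real polynomials of degree at most $d$ and $a$ has no zero on the unit circle.

The two series may have different polynomials. The zeros may be repeated or clustered. Those of $a$ may be arbitrarily close to the circle, and those of $b$ may lie on it.

**Assumption 2.** For some $s>0$ and $R\ge1$ we have $\rho=\rho_0\varphi$, where:

(a) for every integer $M\ge1$ there is a trigonometric polynomial $\rho_M$ of degree at most $M$ with $\|\rho_0-\rho_M\|_\infty\le RM^{-s}$;

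(b) $|\varphi|=1$, and $\varphi$ has total variation at most $R$ on the circle.

By Jackson's theorem, (a) holds on Hölder balls of order $s$. The factor $\varphi$ allows the phase to jump.

From now on, $L$ is a sufficiently large numerical constant and $c_0$ is a sufficiently small one. Neither depends on $T,d,s,R$ or the error probabilities. Put
$$\varepsilon_T=\Big(\frac{\log T}{T}\Big)^{s/(2s+1)}+\Big(\frac{d\log T}{T}\Big)^{s}.$$

**Theorem 2.2.** *For $\alpha,\beta\in(0,1)$ there are $C_*$ and $T_0$, depending only on $s,R,\alpha,\beta$, with the following property. If $T\ge T_0$, $d\ge0$, Assumptions 1 and 2 hold, and $\|\rho\|_\infty\ge C_*\varepsilon_T$, then $\mathbb P(\widehat p\le\alpha)\ge1-\beta$.*

The next result concerns the integrated coherence $2\pi\|\rho\|_2^2$. This is the quantity estimated by the statistic of Sundararajan (2020).

**Theorem 2.3.** *Let $s>1/4$, $0\le\gamma<(4s-1)/(4s+1)$ and $\alpha,\beta\in(0,1)$. There are $C_*$ and $T_0$, depending only on $s,R,\gamma,\alpha,\beta$, with the following property. If $T\ge T_0$, $d\le T^\gamma$, Assumptions 1 and 2 hold, and*
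$$\|\rho\|_2\ge C_*\Big(\frac{\sqrt{\log\log T}}{T}\Big)^{2s/(4s+1)},$$
*then $\mathbb P(\widehat p\le\alpha)\ge1-\beta$.*

These guarantees are close to the best possible, even among tests that are required to be valid only for Gaussian ARMA series.

**Theorem 2.4.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are $c_*>0$ and $T_0$, depending only on $s,R,\alpha,\beta$, such that the following holds for $T\ge T_0$ and $0\le d\le T$. Consider any test that has level $\alpha$ for independent pairs satisfying Assumption 1.*

*(a) Its power is below $1-\beta$ at some pair satisfying Assumptions 1 and 2 with*
$$\|\rho\|_\infty\ge c_*\big\{(\log T/T)^{s/(2s+1)}+(d/T)^s\big\}.$$

*(b) If $s>1/4$, its power is below $1-\beta$ at some such pair with $\|\rho\|_2\ge c_*T^{-2s/(4s+1)}$.*

*Both statements remain true if the test is given $f_X$ and $f_Y$.*

Write $d_T=(T/\log T)^{2s/(2s+1)}$. For $d\le d_T$, Theorems 2.2 and 2.4 show that the minimax separation in $\|\rho\|_\infty$ has the exact order $(\log T/T)^{s/(2s+1)}$, as it does for white noise. If $d/(d_T\log T)\to\infty$, that rate is unattainable. In this last range, and between the two, the upper and lower bounds differ by at most a factor of order $(\log T)^s$.

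**Corollary 2.5.** *Apply the grouping rule of Section 2.1 to a strictly stationary $p$-variate series.*

*(a) If the series consists of mutually independent subseries, then with probability at least $1-\alpha$ no edge of $\widehat E$ joins two different subseries.*

*(b) Let $p$ be fixed, and let $E$ be the set of pairs with nonzero coherency. Suppose that every pair satisfies Assumption 1, and that every pair in $E$ satisfies Assumption 2 and $\|\rho\|_\infty\ge C\varepsilon_T$. If $C$ and $T$ are large enough in terms of $p,s,R,\alpha,\beta$, then $\mathbb P(\widehat E=E)\ge1-\alpha-\beta$.*

*Proof.* Apply Theorems 2.1 and 2.2 and a union bound. ∎

**Remark 2.1.** (a) In the mixing model with independent latent subseries, Corollary 2.5 applies to the series demixed by the true matrix. For given group sizes, the matrices for which no test across groups rejects therefore form a confidence set of level $1-\alpha$ for the demixing matrix. The corollary does not cover plugging in a matrix estimated from the same record.

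(b) The randomization can be removed by rejecting when the average $\bar p$ of $\widehat p$ over $\tau$ is at most $\alpha/4$. On this event at least half of the offsets give $\widehat p\le\alpha/2$, so the level is at most $\alpha$. Markov's inequality applied to $\bar p$ shows that Theorems 2.2 and 2.3 still hold, with other constants.

## 3 Examples with strong periodicities

**Example 1: the smoothed periodogram test.** Let $X$ and $Y$ be independent unit variance Gaussian AR(2) series whose autoregressive roots approach $e^{\pm i}$. For fixed $T$, the records converge in law to independent Gaussian sinusoids of frequency $1$. At a Fourier frequency $\omega$, with $z=e^{-i\omega}$, the discrete Fourier transform of such a sinusoid equals
$$\frac{z(x_0+x_1z)}{1-2z\cos1+z^2}$$
for some real $(x_0,x_1)\ne0$.

Near any frequency outside $\{0,\pm1,\pi\}$, this function has relative variation $O(h)$ over a window of width $h$, uniformly in $(x_0,x_1)$. Consider a compactly supported kernel with $h\to0$ and $Th\to\infty$, as in Sundararajan (2020). The estimated coherence of the two sinusoids then tends to one at almost every frequency, and its integral over $[-\pi,\pi]$ tends to $2\pi$. The critical value for this integral tends to zero.

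Hence, for every large $T$, the supremum of the rejection probability over independent AR(2) pairs is one. This is consistent with the asymptotic validity of that test at each fixed pair. Algorithm 1 has level $\alpha$ at all of these pairs.

**Example 2: correlated innovations.** Let $X$ and $Y$ be causal Gaussian ARMA series of a fixed order $d$, whose innovations have contemporaneous correlation $\varrho$ and no lagged cross-correlation. Then $\rho=\varrho\varphi$, where $\varphi$ is the ratio of the phase factors of the two filters. The phase factor of a linear polynomial has total variation at most $2\pi$ on the circle, so that of $\varphi$ is at most $8\pi d$. Assumption 2 therefore holds for every $s$, with a constant that does not depend on the roots. Theorems 2.2 and 2.3 apply uniformly as the roots approach the unit circle.

## 4 Concluding remarks

For Gaussian ARMA components with a smooth coherency, what limits the detection of coherence is the number of roots, and their strength plays no role in the rate. A single test achieves this while remaining valid for arbitrary independent stationary series.

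Several questions remain. We do not know whether the logarithm in the second term of $\varepsilon_T$ is necessary. We have not determined the rate for integrated coherence outside the range of $d$ in Theorem 2.3. The power results use Gaussianity, and our constants are not optimized, so a practical choice of $L$ and $c_0$ needs numerical study. The level does not depend on that choice.

## Appendix: Proofs

**Proof of Theorem 2.1.** By independence and stationarity, the conditional law of $(X_1,\dots,X_{2N},Y_{\tau+1},\dots,Y_{\tau+2N})$ given $\tau$ does not depend on $\tau$. Given this vector, $\tau$ is therefore uniform, while each function $k\mapsto S(k)$ is fixed. Hence $\mathbb P(\operatorname{rk}(S)\le x)\le x$ for every $x\ge 0$. A union bound over the $2\ell$ statistics finishes the proof. ∎

### A.1 Conventions and standard facts

From here on $T$ is large. The symbol $C_0$ denotes numerical constants that do not depend on $L$. The constants $C,c>0$ may depend on $s,R,L,c_0$, and on $\gamma$ in the proof of Theorem 2.3. They never depend on $d$, $T$ or the roots. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We use the following standard facts.

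*Bernstein's inequality.* A trigonometric polynomial $P$ of degree $M$ satisfies $\|P'\|_\nu\le M\|P\|_\nu$ for $\nu=2,\infty$. If $M\le N$, its supremum is therefore at most twice its maximum over $20N$ equally spaced points.

*Gaussian concentration.* A real 1-Lipschitz function of a Gaussian vector with covariance at most twice the identity has variance at most 2. It deviates from its mean by more than $2t$ with probability at most $2e^{-t^2}$.

*The Hanson–Wright inequality* (Rudelson and Vershynin, 2013). A quadratic form with matrix $A$ in a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp\{-\min(t^2/\|A\|_F^2,\,t/\|A\|)/C_0\}$.

*Wiener chaos* (Janson, 1997, Chapters 4 and 5). Let two standard Gaussian vectors be jointly Gaussian, with cross-covariance of norm at most $r$. Conditional expectation maps the $k$th chaos of one vector into that of the other, with norm at most $r^k$. Let $U_1$ and $U_2$ be square integrable functions of the first and second vector, with chaos components $U_1^{[k]}$ and $U_2^{[k]}$. Then
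$$\Big|\mathbb E\,U_1\overline{U_2}-\sum_{k<k_0}\mathbb E\,U_1^{[k]}\overline{U_2^{[k]}}\Big|\le r^{k_0}\big(\mathbb E|U_1|^2\,\mathbb E|U_2|^2\big)^{1/2}. \tag{2}$$
Nelson's theorem implies that, for $\mathfrak p\ge2$, multiplying the $k$th chaos by $\mathfrak p^{-k/2}$ is a contraction from $L^2$ to $L^{\mathfrak p}$. It follows that if $|U_1|,|U_2|\le1$ and $U_2$ is an even function, then
$$|\operatorname{cov}(U_1,U_2)|\le C_0\,r^2\log N\,\big(\mathbb E|U_1|+1/N\big). \tag{3}$$
To see this, take $\mathfrak p=\log N$. If $\mathfrak pr^2>1$, the bound is trivial. Otherwise, $U_2-\mathbb EU_2$ has no component of order below two, so its conditional expectation has $L^{\mathfrak p}$ norm at most $\mathfrak pr^2$. Now use Hölder's inequality and $x^{1-1/\mathfrak p}\le e(x+1/N)$.

### A.2 The transform and rational filters

Put $\kappa=L^{-2}$. Let $\mathcal G$ be the set of $\xi\in\mathbb R^N$ with the following two properties.

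(G1) For $q'\in\{q,4q\}$ and every complex polynomial $P$ of degree less than $q'$,
$$\Big|\sum_{t=q'}^N|P(B)\xi_t|^2-n\|P\|_2^2\Big|\le\kappa n\|P\|_2^2 .$$

(G2) For every $\omega$, every sum of at most $4q$ consecutive terms $\xi_te^{-it\omega}$ has squared modulus at most $\kappa N/8$.

**Lemma A.1.** *If $c_0$ is small enough in terms of $L$, a standard Gaussian vector lies in $\mathcal G$ with probability at least $1-1/N$ for large $N$.*

*Proof.* A single sum in (G2) has squared modulus above $\kappa N/32$ with probability at most $4\exp\{-\kappa N/(C_0q)\}$. Next let
$$\widehat f(\omega)=N^{-1}\sum_{|t-t'|<4q}\xi_t\xi_{t'}e^{-i(t-t')\omega}.$$
This quadratic form has mean one. Its matrix has operator norm and squared Frobenius norm at most $8q/N$. Hence
$$\mathbb P(|\widehat f(\omega)-1|>\kappa/8)\le2\exp\{-\kappa^2N/(C_0q)\}.$$
Take a union bound over the blocks of indices and over $20N$ frequencies. For small $c_0$, both (G2) and $\|\widehat f-1\|_\infty\le\kappa/4$ hold with probability at least $1-1/N$.

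Extend $\xi$ by zeros. Then $\sum_{t\in\mathbb Z}|P(B)\xi_t|^2=N\int|P(e^{-i\omega})|^2\widehat f$. By (G2), the terms with $t<q'$ contribute at most $\kappa N\|P\|_2^2/8$, and so do those with $t>N$. Since $n/N\to1$, (G1) follows. ∎

The next lemma is deterministic and makes no assumption on the roots.

**Lemma A.2.** *Let $\xi\in\mathcal G$, and let $x\in\mathbb R^N$ be such that $H_x$ has full column rank. Suppose that $a(B)x_t=b(B)\xi_t$ for $d<t\le N$, where $a$ and $b$ are nonzero polynomials of degree at most $d$. Let $u=(a/b)/|a/b|$, evaluated at $z=e^{-i\omega}$. Then*
$$\|F_x-\bar uF_\xi\|_2^2\le C_0L^2d/q .$$

*Proof.* We may assume $d<q$, since both transforms are bounded by $L$. We ignore the finitely many frequencies where $a(z)b(z)=0$.

*Step 1: a common subspace.* If $\deg P<q-d$, then $H_x(aP)=H_\xi(bP)$. These vectors form a subspace $\mathcal S$ of codimension $d$ in each of the complex column spaces of $H_x$ and $H_\xi$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Let $\Pi_x$ and $\Pi_\xi$ be the projections onto its orthogonal complements in the two column spaces. Both have rank $d$.

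By (1), $y_x^*H_xP=P(z)/\sqrt q$, and likewise for $\xi$. Comparing these identities on $\mathcal S$ gives
$$\Pi y_x=\overline{(a/b)(z)}\;\Pi y_\xi\ne0 . \tag{4}$$
Let $\theta_x(\omega)$ and $\theta_\xi(\omega)$ be the angles that $y_x$ and $y_\xi$ make with $\mathcal S$.

*Step 2: the angle for $\xi$.* By (G1), $\|y_\xi\|^2\ge1/(2n)$. Let $H_\xi P_1,\dots,H_\xi P_d$ be an orthonormal basis of the range of $\Pi_\xi$. Then $\|\Pi_\xi y_\xi\|^2=q^{-1}\sum_l|P_l(z)|^2$, and $\|P_l\|_2^2\le2/n$ by (G1). Therefore
$$\int\sin^2\theta_\xi\le4d/q. \tag{5}$$

*Step 3: the angle for $x$.* Let $V_1,\dots,V_{q-d}$ be an $L^2$-orthonormal basis of $\{aP:\deg P<q-d\}$. On the unit circle define
$$W(z)=z^{q-1}q^{-1}\sum_l|V_l(z)|^2 .$$
Each $z^{q-1}\overline{V_l(z)}$ is a polynomial there. So $W$ is a polynomial of degree at most $2q-2$ that is divisible by $a$. Bessel's inequality gives $|W|\le1$, and orthonormality gives $\int(1-|W|)=d/q$.

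Let $\deg P<q$. Then $bWP/a$ is a polynomial of degree less than $4q$, and
$$(WP)(B)x_t=(bWP/a)(B)\xi_t\qquad\text{for }4q\le t\le N.$$
Convolution with $W$ is a contraction on square summable sequences. Hence (G1) yields
$$\|H_xP\|^2\ \ge\ \sum_{t=4q}^N|(WP)(B)x_t|^2\ \ge\ \frac n2\int|W|^2|b/a|^2|P|^2 .$$
Summing this over an orthonormal basis of the range of $\Pi_x$ gives
$$\int|W|^2|b/a|^2\|\Pi_xy_x\|^2\le\frac{2d}{nq}. \tag{6}$$

Outside a set of measure at most $10d/q$, we have both $|W|\ge1/2$ and $\sin^2\theta_\xi\le1/2$. At such frequencies (4) gives $\|y_x\|^2\ge|a/b|^2/(4n)$, so that
$$\sin^2\theta_x\le16n|W|^2|b/a|^2\|\Pi_xy_x\|^2 .$$
Together with (6), this proves
$$\int\sin^2\theta_x\le42d/q. \tag{7}$$

*Step 4: comparison.* Put $A_{\mathcal S}=\sqrt{n/q}\;e_n^*\Pi y_\xi/\|\Pi y_\xi\|$. By (4),
$$|A_x-\bar uA_{\mathcal S}\cos\theta_x|\le\sqrt{n/q}\,\|\Pi_xe_n\| .$$
The square of the right side has integral $d/q$, because $\int e_ne_n^*$ is $1/n$ times the identity. The map $\chi$ is 1-Lipschitz, commutes with rotations, and satisfies $|\chi(w\cos\theta)-\chi(w)|\le L\sin\theta$. Thus (7) gives
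$$\|F_x-\bar u\chi(A_{\mathcal S})\|_2^2\le C_0L^2d/q.$$
The same argument with (5) bounds $\|F_\xi-\chi(A_{\mathcal S})\|_2^2$. ∎

On white noise, the transform is close to the tapered Fourier transform
$$J_\xi(\omega)=n^{-1/2}\sum_{t=1}^Nw_t\xi_te^{-it\omega},\qquad w_t=\min(t,q,N+1-t)/q .$$
Note that $0\le w_t\le1$ and $\sum_tw_t=n$.

**Lemma A.3.** *If $L$ is large enough, there is an odd map $\Phi:\mathbb R^N\to L^2$ with Lipschitz constant at most $C_0L/\sqrt N$, such that $|\Phi_\xi|\le L$ for all $\xi$ and $\Phi_\xi=F_\xi$ for $\xi\in\mathcal G$. For standard Gaussian $\xi$ and almost every $\omega$,*
$$\mathbb E|\Phi_\xi(\omega)-J_\xi(\omega)|^2\le C_0L^{-4}. \tag{8}$$

*Proof.* For $\xi\in\mathcal G$ write $A_\xi=gh$, where
$$G=H_\xi'H_\xi/n,\qquad g=q^{-1/2}e_n^*H_\xi,\qquad h=G^{-1}e_q/(e_q^*G^{-1}e_q)^{1/2}.$$
By (G1), $G$ is within $\kappa$ of the identity, so $\|h-e_q\|\le C_0\kappa$.

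The $l$th entry of $g$ is $q^{-1/2}e^{-il\omega}D_l$, where $D_l=n^{-1/2}\sum_{t=q-l}^{N-l}\xi_te^{-it\omega}$. The average of the $D_l$ is $ge_q=J_\xi$, and by (G2) they differ from each other by at most one. Hence, for large $L$,
$$|A_\xi-J_\xi|\le C_0\kappa(|J_\xi|+1),\qquad\|g\|\le|J_\xi|+1\le2|A_\xi|+2. \tag{9}$$

Let $\tilde\xi$ be another point of $\mathcal G$, and mark its quantities by tildes. The elementary bound $|\chi(w)-\chi(\tilde w)|\le2L|w-\tilde w|/\max(L,|w|)$ and (9) give
$$|F_\xi-F_{\tilde\xi}|\le C_0\|g-\tilde g\|+C_0L\|(G^{-1}-\tilde G^{-1})e_q\| .$$
We have $\|H_\xi-H_{\tilde\xi}\|_F^2\le q\|\xi-\tilde\xi\|^2$ and $\|H_\xi\|,\|H_{\tilde\xi}\|\le\sqrt{2n}$. Therefore
$$\int\|g-\tilde g\|^2\le\frac{\|\xi-\tilde\xi\|^2}{n},\qquad\int\|(G^{-1}-\tilde G^{-1})e_q\|^2=\frac{\|G^{-1}-\tilde G^{-1}\|_F^2}{q}\le\frac{C_0\|\xi-\tilde\xi\|^2}{n}.$$

So $F$ has the stated Lipschitz constant on $\mathcal G$. By Kirszbraun's theorem it extends to $\mathbb R^N$ with the same constant. Apply $\chi$ pointwise to the extension and take the odd part. The result is $\Phi$. It equals $F$ on $\mathcal G$, because $\mathcal G=-\mathcal G$ and $F$ is odd. Finally, (8) follows from (9), the bound $|\chi(w)-w|\le|w|^3/L^2$, and Lemma A.1. ∎

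### A.3 Decomposition of the statistics

Suppose that Assumptions 1 and 2 hold, and put
$$r_\nu=\|\rho\|_\nu,\qquad r=r_\infty,\qquad\delta=(d+1)/q .$$
Apply the filter $a/b$ to $X$ through its spectral representation. This gives standard Gaussian white noise $\xi$ with $a(B)X=b(B)\xi$. Obtain $\eta$ from $Y$ in the same way. If $u$ and $v$ are the phase factors of these two filters, then
$$f_{\xi\eta}=u\bar v\rho .$$
As in Example 2, $u$ and $v$ each have total variation at most $4\pi d$.

Let $\xi^{(j)}$ and $\eta^{(j)}$ be the segments that correspond to $X^{(j)}$ and $Y^{(j)}$. Given $\tau$, the cross-covariance $\Gamma$ of $(\xi^{(1)},\xi^{(2)})$ and $(\eta^{(1)},\eta^{(2)})$ is a Toeplitz matrix whose symbol has modulus $|\rho|$. Hence
$$\|\Gamma\|\le r,\qquad\|\Gamma\|_F^2\le2Nr_2^2. \tag{10}$$
More generally, by the Cauchy–Schwarz inequality, any linear functional of $X$ has correlation at most $r$ with any linear functional of $Y$.

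The segments of $X$ and $Y$ have densities, so their lag matrices have full rank almost surely. Suppressing $j$, define
$$\Delta_X=(F_X-\bar u\Phi_\xi)1_{\{\xi\in\mathcal G\}},\qquad\Delta_Y=(F_Y-\bar v\Phi_\eta)1_{\{\eta\in\mathcal G\}},$$
$$\Psi^0=\bar uv\,\Phi_\xi\overline{\Phi_\eta},\qquad\Psi^1=\Delta_X\overline{(\bar v\Phi_\eta+\Delta_Y)}+\bar u\Phi_\xi\overline{\Delta_Y}.$$
By Lemma A.2, $\|\Delta_X\|_2^2$ and $\|\Delta_Y\|_2^2$ are at most $C\delta$. By Lemma A.1, with probability at least $1-4/N$ we have $\Psi_j=\Psi_j^0+\Psi_j^1$ for both $j$.

For a fixed $m$, let $Z_j^0(k)$ and $Z_j^1(k)$ be the vectors in $\mathbb C^m$ obtained from these two parts as in Step 3 of Algorithm 1. For any function $\Psi$,
$$Nm\sum_I\Big|\int_I\Psi e^{ik\omega}\Big|^2\le N\|\Psi\|_2^2.$$
Lemma A.3 therefore shows that
$$Z_j^0(k)\text{ is a }C\text{-Lipschitz function of }(\xi^{(j)},\eta^{(j)}). \tag{11}$$

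The remainder $Z^1_j$ need not be Lipschitz. The next lemma controls it both at a typical offset and at the true one.

**Lemma A.4.** *Almost surely, $K^{-1}\sum_k\|Z_j^1(k)\|^2\le Cm\delta$. Moreover, for each arc $I$,*
$$\mathbb E|Z_{j,I}^1(\tau)|^2\le C(m\delta+Nr^2\delta),\qquad\mathbb E\|Z_j^1(\tau)\|^2\le C(m\delta+Nr^2\delta\log N).$$

*Proof.* The first claim follows from Parseval's identity for each function $\Psi_j^11_I$, since $\|\Psi^1_j\|_2^2\le C\delta$.

Each of the two terms of $\Psi_j^1$ has the form $U_1\overline{U_2}$. Here $U_1$ is an odd function of finitely many linear functionals of $X$, and $U_2$ is such a function of $Y$. The law of $U_2$ does not depend on $\tau$. Both factors are bounded by $2L$, and one of them, which we call $U$, satisfies $\|U\|_2^2\le C\delta$.

Given $\tau$, expand $|\int_IU_1\overline{U_2}e^{i\tau\omega}|^2$ as a double integral. Its expectation differs from the value it would have for independent $U_1$ and $U_2$ by at most
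$$\iint_{I\times I}\Big|\operatorname{cov}\Big(U_1(\omega)\overline{U_1(\omega')},\,U_2(\omega)\overline{U_2(\omega')}\Big)\Big|. \tag{12}$$
For independent factors, the joint law does not depend on $\tau$. Averaging over $\tau$ and summing over $I$ then gives at most $C\delta/K$, again by Parseval's identity.

The two variables in (12) are even. By (2) with $k_0=2$ and the Cauchy–Schwarz inequality, (12) is at most
$$Cr^2m^{-1}(\mathbb E\|U\|_2^4)^{1/2}\le Cr^2\delta/m .$$
By (3), the sum of (12) over all arcs is at most $Cr^2m^{-1}\log N\,(\mathbb E\|U\|_2^2+1/N)$. Multiplying these bounds by $Nm$ completes the proof. ∎

For $\nu\in\{2,\infty\}$ with $r_\nu>0$, we now choose
$$M=\lceil(1000R/r_\nu)^{1/s}\rceil,\qquad m=\text{the least power of two that is at least }C_1M, \tag{13}$$
where $C_1\ge2$ is a large constant depending only on $R$. Then $m$ is of order $r_\nu^{-1/s}$, and $\|\rho_0-\rho_M\|_\infty\le r_\nu/1000$. If $m\delta\le1$, this $m$ is among those used by the test.

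**Lemma A.5.** *Let $L$ be a sufficiently large numerical constant. Suppose that $m\delta\le c$ and, if $\nu=2$, that $r^3\le cr_2$, where $c$ is small enough. Then, for every $\tau$ and $j$,*
$$e^{i\tau\omega}\,\mathbb E(\Psi_j^0\mid\tau)=\lambda_\tau\rho+\epsilon_1+\epsilon_2,$$
*where $\lambda_\tau\in[1/2,1]$ does not depend on $j$, and*
$$\|\epsilon_1\|_\nu\le r_\nu/100,\qquad\|\epsilon_2\|_\infty\le2r,\qquad\|\epsilon_2\|_1\le Cr\delta .$$

*Proof.* Condition on $\tau$ and suppress $j$. We first bound
$$\epsilon_0=\mathbb E\,\Phi_\xi\overline{\Phi_\eta}-\mathbb E\,J_\xi\overline{J_\eta}.$$
All four factors have mean zero. By (8) and (2) with $k_0=1$, we get $\|\epsilon_0\|_\infty\le C_0r/L^2$.

For the $L^2$ bound, write the first chaos component of $\Phi_\xi(\omega)$ as $\phi(\omega)'\xi$. The operator $x\mapsto\phi(\cdot)'x$ is the derivative at zero of $x\mapsto\mathbb E\Phi_{\xi+x}$. Hence
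$$\|\phi(\cdot)'x\|_2\le C_0LN^{-1/2}\|x\|. \tag{14}$$
The coefficient vector of $J_\xi(\omega)$ satisfies the same bound, and by (8) it is within $C_0L^{-2}$ of $\phi(\omega)$.

Let $\Gamma_0$ be an $N\times N$ block of $\Gamma$ or of $\Gamma'$. Applying (14) to its rows and using (10) gives $\int\|\Gamma_0\phi(\omega)\|^2\le C_0L^2r_2^2$. The same holds for the coefficients of $J$. The first chaos thus contributes at most $C_0L^{-2}\cdot Lr_2$ to $\|\epsilon_0\|_2$. By oddness, the remaining components have order at least three. Therefore
$$\|\epsilon_0\|_2\le C_0r_2/L+C_0r^3 .$$
For either value of $\nu$ we obtain $\|\epsilon_0\|_\nu\le r_\nu/200$.

Next put $\mathcal K(\theta)=n^{-1}|\sum_tw_te^{it\theta}|^2$. A direct calculation gives
$$e^{i\tau\omega}\,\mathbb E\,J_\xi(\omega)\overline{J_\eta(\omega)}=\int\mathcal K(\theta)e^{-i\tau\theta}f_{\xi\eta}(\omega+\theta),$$
where the integral is over $\theta$. Set
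$$\lambda_\tau=\int\mathcal K(\theta)e^{-i\tau\theta}=n^{-1}\sum_tw_tw_{t+\tau}.$$
This lies in $[1/2,1]$, since $\tau\le N/4$. We have $\int\mathcal K\le1$. Summation by parts gives $\mathcal K(\theta)\le C_0\min\{N,(N\theta^2)^{-1}\}$, so that $\int\mathcal K(\theta)|\theta|\le C/q$.

Write $f_{\xi\eta}=\rho_0\psi$. The function $\psi=u\bar v\varphi$ has modulus one and total variation at most $C(d+1)$. Now
$$f_{\xi\eta}(\omega+\theta)-f_{\xi\eta}(\omega)=\{\rho_0(\omega+\theta)-\rho_0(\omega)\}\psi(\omega+\theta)+\rho_0(\omega)\{\psi(\omega+\theta)-\psi(\omega)\}.$$
Integrate this against $\mathcal K(\theta)e^{-i\tau\theta}$ and multiply by $\bar uv$. By (13) and Bernstein's inequality, the first term has $L^\nu$ norm at most $r_\nu/500+CMr_\nu/q$. Together with the contribution of $\epsilon_0$, it forms $\epsilon_1$. The second term is $\epsilon_2$. It satisfies the stated bounds because $\|\psi(\cdot+\theta)-\psi\|_1\le C(d+1)|\theta|$. ∎

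### A.4 The upper bounds

**Proof of Theorem 2.2.** Use (13) with $\nu=\infty$, and put $\zeta=r\sqrt{N/m}$. The condition $r\ge C_*\varepsilon_T$ gives
$$m\delta\le CC_*^{-1/s},\qquad\zeta^2\ge cC_*^{2+1/s}\log N. \tag{15}$$
We take $C_*$ large throughout.

*The means.* By (13) and Bernstein's inequality,
$$|\rho_0(\omega)-\rho_0(\omega')|\le r/250\qquad\text{whenever }|\omega-\omega'|\le1/(1000M).$$
Choose $\omega_0$ with $|\rho_0(\omega_0)|=r$. If $C_1$ is large, at least $1000R$ arcs of the partition lie within $1/(1000M)$ of $\omega_0$. On one of them, say $I_0$, the variation of $\varphi$ is at most $1/1000$. Hence
$$\Big|\int_{I_0}\rho\Big|\ge0.99\,r/m .$$
On any arc $I$, replace $\rho_0$ by its value at one point and integrate by parts. For every nonzero integer $l$ this gives
$$\Big|\int_I\rho e^{il\omega}\Big|\le\frac{r}{250m}+\frac{Cr}{|l|}.$$
Lemma A.5 and (15) now yield, for a suitable constant $C_2$,
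$$|\mathbb E(Z_{1,I_0}^0(\tau)\mid\tau)|\ge0.45\zeta,\qquad\max_I|\mathbb E(Z_{1,I}^0(k)\mid\tau)|\le0.05\zeta\quad\text{if }|k-\tau|\ge C_2m .$$

*The fluctuations.* By (11), (15) and Gaussian concentration, with probability at least $1-1/N$ every $Z_{1,I}^0(k)$ is within $0.05\zeta$ of its conditional mean.

*The remainder.* Since $Nr^2\delta=m\delta\zeta^2$, Lemma A.4 gives
$$\mathbb P\big(|Z_{1,I_0}^1(\tau)|>0.05\zeta\big)\le Cm\delta .$$
It also shows that the fraction of offsets $k$ with $\|Z_1^1(k)\|>0.05\zeta$ is at most $Cm\delta/\zeta^2$.

With probability at least $1-5/N-Cm\delta$, we therefore have $S_m(\tau)\ge0.35\zeta$, while $S_m(k)\le0.15\zeta$ for all but a fraction
$$C(m/N+m\delta/\zeta^2)\le Cm\delta/\log N$$
of the offsets. On this event $\widehat p\le Cm\delta$. By (15), large $C_*$ and $T_0$ give the result. ∎

**Proof of Theorem 2.3.** We have $\gamma<2s/(2s+1)$, so the first term of $\varepsilon_T$ dominates. By Theorem 2.2 we may assume
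$$r=O\big((\log T/T)^{s/(2s+1)}\big).$$
Use (13) with $\nu=2$, and put $\Lambda=Nr_2^2$. The hypotheses give
$$\Lambda\ge cC_*^{2+1/(2s)}\sqrt{m\log\log N}. \tag{16}$$
They also give $m\le CT^{2/(4s+1)}$ and $\Lambda\ge cT^{1/(4s+1)}$. Comparing exponents, we find that
$$m\delta+Nr^2\delta\log N\le T^{-c},\qquad r^3=o(r_2),\qquad Nr^4=o(\Lambda). \tag{17}$$
These relations hold uniformly over the pairs under consideration. The last one uses $(1-2s)/(2s+1)<1/(4s+1)$.

In Steps 1 to 3 we condition on $\tau$.

*Step 1: the mean vectors.* Let $\rho^\flat$ be the step function obtained by averaging $\rho$ over each arc. It is the best approximation to $\rho$ in $L^2$ among functions that are constant on the arcs. Compare it with the step function whose value on an arc is the average of $\rho_M$ times one value of $\varphi$. This gives
$$\|\rho-\rho^\flat\|_2\le r_2/1000+C_0Mr_2/m+r\sqrt{2R/m}.$$
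Since $\|\rho_M\|_\infty\le\sqrt{2M+1}\,\|\rho_M\|_2$, we have $r\le C_0\sqrt M\,r_2$. So the right side is at most $r_2/200$ for large $C_1$.

In Lemma A.5, $\|\epsilon_2\|_2^2\le Cr^2\delta=o(r_2^2)$ by (17). Thus $e^{i\tau\omega}\mathbb E\Psi_j^0$ is within $0.02r_2$ of $\lambda_\tau\rho^\flat$ in $L^2$. For $\mu_j(k)=\mathbb EZ_j^0(k)$ it follows that
$$\operatorname{Re}\langle\mu_1(\tau),\mu_2(\tau)\rangle\ge0.2\Lambda,\qquad\|\mu_j(k)\|\le\begin{cases}1.1\sqrt\Lambda&\text{for all }k,\\0.03\sqrt\Lambda&\text{if }|k-\tau|\ge100m.\end{cases} \tag{18}$$

*Step 2: the covariance between the halves.* Let $\mathsf a_j(\omega)$ and $\mathsf b_j(\omega)$ be the first chaos components of $\Phi_{\xi^{(j)}}(\omega)$ and $\Phi_{\eta^{(j)}}(\omega)$. The two halves of $\xi$ are independent and $\Phi$ is odd. Hence
$$\Phi_{\xi^{(1)}}(\omega)\overline{\Phi_{\xi^{(2)}}(\omega')}=\mathsf a_1(\omega)\overline{\mathsf a_2(\omega')}+\text{chaos components of order at least four}.$$
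The same holds for $\eta$.

Apply (2) with $k_0=4$ and the formula for Gaussian fourth moments. One of the three pairings vanishes. By (2) with $k_0=3$, another accounts for the product of the means up to $Cr^4$. We obtain
$$|\operatorname{cov}(\Psi_1^0(\omega),\Psi_2^0(\omega'))|\le Cr^4+|\mathbb E\,\mathsf a_1(\omega)\mathsf b_2(\omega')|\;|\mathbb E\,\mathsf a_2(\omega')\mathsf b_1(\omega)| .$$
By (14) and (10), the square of each of the last two factors has integral over $(\omega,\omega')$ at most $C\|\Gamma\|_F^2/N^2\le Cr_2^2/N$.

Put $Q^0(k)=\operatorname{Re}\langle Z_1^0(k),Z_2^0(k)\rangle$. Integrating over the squares $I\times I$ gives, uniformly in $k$,
$$\big|\mathbb EQ^0(k)-\operatorname{Re}\langle\mu_1(k),\mu_2(k)\rangle\big|\le C(Nr^4+mr_2^2)=o(\Lambda). \tag{19}$$

*Step 3: the fluctuations.* We have
$$4Q^0=\|Z_1^0+Z_2^0\|^2-\|Z_1^0-Z_2^0\|^2.$$
By (11), both norms are $C$-Lipschitz, and each coordinate of $Z_j^0$ has bounded variance. By (18), the second moments of the two norms are at most $C(m+\Lambda)$.

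Take $t^2=2\log\log N$. For each $k$, with probability at least $1-4/\log^2N$,
$$|Q^0(k)-\mathbb EQ^0(k)|\le C(t\sqrt{m+\Lambda}+t^2),\qquad\max_j\|Z_j^0(k)\|\le C(\sqrt{m+\Lambda}+t). \tag{20}$$

*Step 4: conclusion.* Call an offset $k$ good if (20) holds and $\max_j\|Z_j^1(k)\|\le1$. Work on the event that $\Psi_j=\Psi_j^0+\Psi_j^1$ for both $j$. By (16), for large $C_*$ every good offset satisfies
$$|Q_m(k)-\mathbb E(Q^0(k)\mid\tau)|\le0.05\Lambda .$$
By Lemma A.4 and (17), $\tau$ is good with probability tending to one, and the expected fraction of offsets that are not good is $O(1/\log^2N)$. By Markov's inequality, this fraction is at most $(\log N)^{-3/2}$ with probability tending to one.

On these events, (18) and (19) give $Q_m(k)<Q_m(\tau)$ for every good $k$ with $|k-\tau|\ge100m$. Hence
$$\widehat p\le2\ell\big\{(\log N)^{-3/2}+Cm/N\big\}\to0 .$$
All bounds are uniform over the pairs under consideration. ∎

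### A.5 The lower bounds

**Proof of Theorem 2.4.** In each construction below we find a mixture of alternatives whose total variation distance from one null law is less than $1-\alpha-\beta$. The alternatives have the same marginal spectra as that null law. This suffices, even for tests that know those spectra.

Fix a smooth function $g$ supported in $(0,1)$, with $0\le g\le1$ and maximum one. A bump on $(\theta,\theta+h)\subset(0,\pi)$ is the function
$$\epsilon\,g\big((|\omega|-\theta)/h\big),\qquad\epsilon=c_1h^s .$$
If $h\le1$ and $c_1$ is small, every signed sum of disjoint bumps is bounded by $1/2$. By Jackson's theorem it satisfies Assumption 2 with $\varphi=1$.

*The first term in (a).* Take white marginals, $m=\lceil(T/\log T)^{1/(2s+1)}\rceil$ and $h=1/m$. Let $\rho^{(1)},\dots,\rho^{(m)}$ be disjoint bumps, with $T\times T$ Toeplitz matrices $\Gamma_1,\dots,\Gamma_m$. The likelihood ratios $\mathcal L_j$ with respect to independent white noise satisfy
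$$\mathbb E_0\mathcal L_j\mathcal L_k=\det(\mathrm{Id}-\Gamma_j\Gamma_k)^{-1}\le\exp(2\|\Gamma_j\Gamma_k\|_*), \tag{21}$$
where $\|\cdot\|_*$ is the nuclear norm. For $j=k$, this norm is at most $T\epsilon^2h\le c_1^2\log T$.

For $j\ne k$ we have $\rho^{(j)}\rho^{(k)}=0$. If $\Pi$ projects $L^2$ onto $T$ consecutive Fourier modes, then
$$\Gamma_j\Gamma_k=-\Pi\rho^{(j)}(\mathrm{Id}-\Pi)\rho^{(k)}\Pi .$$
For any bump $\rho$, with Fourier coefficients $\widehat\rho(l)$,
$$\|(\mathrm{Id}-\Pi)\rho\Pi\|_F^2\le\sum_l|l||\widehat\rho(l)|^2\le\|\rho\|_2\|\rho'\|_2\le C\epsilon^2 .$$
So $\|\Gamma_j\Gamma_k\|_*\le C\epsilon^2$. The chi-squared divergence of the uniform mixture is therefore at most $T^{2c_1^2}/m+e^{C\epsilon^2}-1$. This tends to zero for small $c_1$.

*Part (b).* Take $m=\lceil T^{2/(4s+1)}\rceil$, $h=1/m$ and $\rho_\sigma=\sum_j\sigma_j\rho^{(j)}$, with independent uniform signs $\sigma_j$. Then $\|\rho_\sigma\|_2\ge c\epsilon$. Expanding the logarithm of the determinant in (21) gives
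$$\log\mathbb E_0\mathcal L_\sigma\mathcal L_{\tilde\sigma}\le\sigma'G\tilde\sigma+T\epsilon^4,\qquad G_{jk}=\operatorname{tr}(\Gamma_j\Gamma_k).$$
Here $\|G\|\le T\epsilon^2/m$, because $x'Gx\le T\|\sum_jx_j\rho^{(j)}\|_2^2$. Averaging over the signs bounds the second moment of the mixture likelihood ratio by
$$\exp\{T^2\epsilon^4/(2m)+T\epsilon^4\}\le\exp(2c_1^4),$$
where we used $s>1/4$. This is arbitrarily close to one for small $c_1$.

*The second term in (a).* We may assume $d\ge4$, since otherwise the first term dominates. Put
$$J=\lfloor d/4\rfloor,\qquad\theta_j=\frac{\pi j}{2T},\qquad a(z)=\prod_{j=1}^J(1-2z\cos\theta_j+z^2).$$
For $0<t<1$ let $a_t(z)=a(tz)$. Take $f_X=|a_t(e^{-i\omega})|^{-2}$ and $f_Y=1$. Let $\rho$ be the bump on $(0,\theta_J)$. Its width $h=\theta_J$ is of order $d/T$.

Let $\Sigma_t$ be the sum of the squared canonical correlations between the two records. These correlations are at most $1/2$, so the Kullback–Leibler divergence from the independent pair is at most $\Sigma_t$. With $z=e^{-i\omega}$,
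$$\Sigma_t=\sum_{V}\sum_{k=0}^{T-1}\Big|\int V\,\bar z^k\,\rho\,\frac{a_t}{|a_t|}\Big|^2,$$
where $V$ runs over an orthonormal basis of $\{P/a_t:\deg P<T\}$.

By Taylor expansion and partial fractions, this space is the orthogonal sum of the polynomials of degree less than $T-2J$ and the span of the $2J$ functions
$$z^{T-2J}\sqrt{1-t^2}\,/\,(1-te^{\pm i\theta_j}z).$$
Let $t\uparrow1$ with $T$ fixed. These $2J$ functions are asymptotically orthonormal and tend to zero in $L^1$. Their span therefore contributes nothing to the limit of $\Sigma_t$.

On the support of $\rho$ we have $a_t/|a_t|\to z^J\operatorname{sign}\sin(2T|\omega|)$ almost everywhere. Put $\tilde\rho(\omega)=\rho(\omega)\operatorname{sign}\omega$ and $\psi(\omega)=\tilde\rho(\omega)\operatorname{sign}\sin(2T\omega)$. Dominated convergence gives
$$\limsup_{t\uparrow1}\Sigma_t\le T\sum_{|l|<T}|\widehat\psi(l)|^2 .$$
The square wave $\operatorname{sign}\sin(2T\omega)$ has modulus one, and its Fourier coefficients vanish except at odd multiples of $2T$. Only the Fourier modes of $\tilde\rho$ of order above $T$ can therefore contribute to the last sum. Hence
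$$\limsup_{t\uparrow1}\Sigma_t\le\frac{\|\rho'\|_2^2}{T}\le\frac{C\epsilon^2}{hT}\le Cc_1^2 .$$
Choose $c_1$ small and $t$ close to one. Pinsker's inequality then gives the required bound on the total variation distance, while $\|\rho\|_\infty\ge cc_1(d/T)^s$.

Part (a) follows by using whichever of its two constructions has the larger coherency. ∎
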